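\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumptions}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\cost}{\operatorname{cost}}

\title{Slow Mixing Cannot Be Amortised:\\ The Optimal Cost and Batch Size of Monte Carlo with Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

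\begin{abstract}
Mini-batch algorithms are a standard tool for computing expectations under a posterior built from many data points. For log-concave targets, multi-level estimators reach root mean square error $\eps$ at cost of order $\eps^{-2}$. Much less is known about the best possible cost without log-concavity, or about the batch size that attains it. We determine both, up to logarithmic factors. For $m$ data points, log-likelihoods with bounded derivatives of order $k\ge2$, Poincar\'e condition number $\kappa$ and a warm start, the optimal cost with batches of size at least $s$ is
\[
m+\kappa\,(s+s_*)\,\eps^{-2},\qquad s_*=\min\{\kappa,m^{1/k}\}^{k-1}.
\]
The lower bound applies to every adaptive randomised algorithm and needs only logarithmic dimension. It holds even if the target is a mixture of just two rapidly mixing components and exact draws from both are supplied for free. Thus the time needed to cross between two modes multiplies the Monte Carlo cost, and in the worst case no multi-level, tempering or control variate scheme can turn it into a one-off charge. To our knowledge this is new even for $m=1$, that is, for exact gradients.
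\end{abstract}

\section{Introduction}

Many computations in Bayesian statistics and machine learning amount to integrating against a Gibbs measure whose potential is an average over a data set. Given a prior $\mu$ with a positive density on $\R^d$, and one function $v_i:\R^d\to\R$ for each of $m$ data points, this measure is
\begin{equation}\label{eq:gibbs}
\pi(dx)\propto e^{-V(x)}\mu(dx),\qquad V:=\frac1m\sum_{i=1}^m v_i .
\end{equation}
When $m$ is large it is common to replace $V$, at each step of a sampler, by an average over a mini-batch of $s$ indices, as in Stochastic Gradient Langevin Dynamics (SGLD) \cite{WT}. This makes each step cheaper but adds bias and variance, and the net effect is delicate \cite{TrueCost,MNSWZ}.

Majka, Sabate-Vidales and Szpruch \cite{MASGA} asked how $s$ should be chosen, and whether subsampling is worthwhile in the first place. They pointed out that the most successful methods \cite{BFFN,Cornish} expand the potential around a known mode, which is of little use for a multimodal target. They then constructed a multi-index estimator, MASGA, that needs no such knowledge. For strongly convex potentials its cost has the order $\eps^{-2}$ of Monte Carlo with exact draws, and their experiments show the same order for a bimodal posterior. This leaves open what an optimal estimator costs outside the log-concave setting. In particular, one would like to know which of the large quantities in the problem, namely the number of data points, the batch size and the mixing time, have to multiply $\eps^{-2}$.

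In the present paper we answer these questions in the minimax sense, by proving upper and lower bounds that agree up to logarithmic factors.

\paragraph{Mean-square error analysis.}
The quantity to be computed is $(f,\pi):=\int f\,d\pi$, for a known measurable $f$ with $|f|\le1$. For an estimator $\cA$ we put
\[
\MSE(\cA):=\big(\E|\cA-(f,\pi)|^2\big)^{1/2}.
\]
Fix an integer $k\ge2$ and let $T_x\varphi$ denote the Taylor polynomial of degree $k-1$ of $\varphi$ at $x$. An algorithm learns about the $v_i$ through \emph{calls}. A call consists of a point $x$ and a set $S$ of indices, and it returns $T_xv_i$ for all $i\in S$. For $k=2$ these are the values and the gradients. Calls may be chosen adaptively and at random. Given $s\in\{1,\dots,m\}$, we define
\begin{equation}\label{eq:cost}
\cost_s(\cA):=\E\sum_{\text{calls }(x,S)}\max\{s,|S|\}.
\end{equation}
Other operations are not charged. For $s=1$ this counts single-datum evaluations, as in \cite{MASGA}. For $s=m$ it describes methods that do not subsample.

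An ergodic average has a cost of the form
\begin{equation}\label{eq:product}
(\text{cost of one step})\times(\text{relaxation time in steps})\times\eps^{-2}.
\end{equation}
Much of variance reduction is an attempt to break such products. Multi-level methods remove the number of time steps from the coefficient of $\eps^{-2}$. Control variates remove $m$ from it, at the price of one initial pass over the data. A lower bound for producing one sample does not show that anything has to remain in this coefficient, since the work might need to be done only once.

\paragraph{Motivational example}
Consider a posterior with two well separated modes. A local sampler needs a very long time to cross from one to the other, and an ergodic average needs about $\eps^{-2}$ crossings to find their relative weight. If both modes are close to Gaussian, there is no reason to wait for these crossings. One can integrate over each mode separately and obtain the weights from two normalising constants. The crossing time then disappears from the leading term, and so does $m$ if a control variate is placed at each mode.

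It is natural to hope that something similar can be done whenever there are few modes and each of them is easy to sample. We will show that it cannot. There are targets with two rapidly mixing components for which \eqref{eq:product}, with the best possible use of subsampling, cannot be improved.

\section{Main result}\label{sec:main}

We work under the following conditions, in which $\|\cdot\|_F$ is the Frobenius norm.

\begin{assumption}\label{as:main}
The prior $\mu$, constants $L,\tau>0$ and matrices $A_1,\dots,A_m$ with $\|A_i\|_F\le1$ are known to the algorithm, and the following hold.
\begin{enumerate}[i)]
\item Each $v_i$ is of class $C^k$, and for all $x,z_1,\dots,z_k\in\R^d$,
\[
|D^kv_i(x)[z_1,\dots,z_k]|\le L\,|A_iz_1|\cdots|A_iz_k| .
\]
\item The Poincar\'e inequality $\V_\pi[\varphi]\le\tau\,(|\nabla\varphi|^2,\pi)$ holds for all bounded Lipschitz $\varphi$.
\item The algorithm receives a starting point $X_0$ whose law is at most $4\pi$.
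\end{enumerate}
\end{assumption}

Neither the prior nor the $v_i$ need have any convexity. In a generalised linear model, where $v_i(x)=\ell_i(\langle a_i,x\rangle)$ with $|a_i|\le1$, condition i) holds with $A_i=a_i^T$ and a constant $L$ that does not depend on $d$. If we only know that $D^kv_i$ has operator norm at most $L_0$, then it holds with $A_i=d^{-1/2}I$ and $L=d^{k/2}L_0$.

Dilating space by a factor $r$ replaces $(L,\tau)$ by $(Lr^{-k},\tau r^2)$ and does not affect the cost. Hence the problem depends on $L$ and $\tau$ only through the condition number $\kappa$ below. We put
\[
\kappa:=L^{2/k}\tau,\qquad s_*:=\min\{\kappa,m^{1/k}\}^{k-1},\qquad \Lambda:=\log(m\kappa/\eps).
\]
Let $\cC_s$ be the infimum of the worst-case value of $\cost_s(\cA)$, over all algorithms that achieve $\MSE(\cA)\le\eps$ for every problem on $\R^d$ satisfying Assumptions \ref{as:main}. Throughout, $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line.

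\begin{theorem}\label{thm:main}
Let $1\le s\le m$, $\kappa\ge1$ and $0<\eps\le10^{-3}$.
\begin{enumerate}[i)]
\item In every dimension,
\[
\cC_s\le m+\Lambda^{C}\,\kappa\,(s+s_*)\,\eps^{-2}.
\]
\item If $d\ge C\Lambda$ and $\kappa\ge\Lambda^C$, then
\[
\cC_s\ge \tfrac14m+\Lambda^{-C}\,\kappa\,(s+s_*)\,\eps^{-2}.
\]
\end{enumerate}
\end{theorem}

The second term of the lower bound does not come from a large number of modes, or from the difficulty of locating them.

\begin{theorem}\label{thm:two}
Under the conditions of Theorem \ref{thm:main} ii), the lower bound $\Lambda^{-C}\kappa(s+s_*)\eps^{-2}$ remains valid when all of the following are granted to the algorithm.
\begin{enumerate}[i)]
\item The function $f$ is the indicator of a fixed half-space, and the prior $\mu$ is log-concave.
\item The target has the form $\pi=(1-\omega)\mu+\omega\nu$ with $\omega\in[\frac12,\frac23]$. The Poincar\'e constants of $\mu$ and $\nu$ are at most $\Lambda^Cm^{1/k}L^{-2/k}$.
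\item The algorithm receives, free of charge, up to $(m\kappa/\eps)^2$ independent exact draws from $\nu$ and up to $(500\eps)^{-2}$ independent exact draws from $\pi$.
\end{enumerate}
\end{theorem}

For $m=1$ both components in ii) have a polylogarithmic condition number, while $\kappa$ may be exponentially large in the dimension. Nevertheless, finding the single number $\omega$ to accuracy $\eps$ takes about $\kappa\eps^{-2}$ exact evaluations. By iii), even a constant fraction of the required posterior draws does not make the remaining ones cheaper.

Theorem \ref{thm:main} also answers the two questions about subsampling. Up to logarithms, every batch size $s\le s_*$ is optimal, and beyond $s_*$ the cost grows linearly in $s$. The best subsampling method improves the coefficient of $\eps^{-2}$ of the best full-batch method by the factor $m/s_*$. This gain is never smaller than $m^{1/k}$, and it equals $m^{1/k}$ as soon as $\kappa\ge m^{1/k}$.

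For a Bayesian posterior, $v_i$ is $m$ times a negative log-likelihood, so $L$ is of order $m$ and $\kappa$ is of order $m^{2/k}\tau$. The optimal cost per effective sample is then
\[
\kappa s_*\asymp\min\{m^2\tau^k,\ m^{1+1/k}\tau\}.
\]
For $k=2$ and $\tau\asymp1/m$, which is the Bernstein--von Mises regime, this is of order one. At $\tau\asymp m^{-1/k}$ it is already one full pass over the data. For a posterior that does not concentrate, with $\tau\asymp1$, it is $m^{1+1/k}$.

The theorems have some limitations. They are worst-case statements, they count evaluations rather than arithmetic operations, and they assume a warm start. We have not optimised the powers of $\Lambda$. For the operator norm class they determine the cost only up to powers of $d$.

\paragraph{Further extensions}
The targets in Theorem \ref{thm:two} also satisfy a logarithmic Sobolev inequality, with a constant larger than $\tau$ by a power of $\Lambda$ (see the end of Section \ref{sec:poincare}). Hence both theorems remain true if $\tau$ is a log-Sobolev constant. For $k=2$, Theorem \ref{thm:main} also remains true if every $v_i$ is required to be convex, so that only the prior fails to be log-concave. Indeed, in our construction all $A_i$ equal one matrix $A$. We can add $\frac L2|Ax|^2$ to each $v_i$ and compensate in the prior \eqref{eq:prior}, which stays integrable. This doubles $L$ and leaves $\pi$ unchanged.

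\paragraph{Literature review}
The costs of SGLD and of the full-batch Euler scheme are compared under convexity in \cite{TrueCost,MNSWZ}. These papers, like \cite{MASGA}, analyse specific estimators. Lower bounds for classes of subsampling Markov chains were given by Johndrow, Pillai and Smith \cite{JPS} and by Zhang, Cooper and De Sa \cite{ZCD}. Section 2.3 of \cite{JPS} singles out the dependence on $\eps$, beyond the first pass over the data, as the main theoretical question. Lower bounds for arbitrary algorithms are known for producing one sample from an oracle with fresh noise \cite{CBL,CCDR}, and for normalising constants of log-concave measures \cite{GLL}. Zhou and Suzuki \cite{ZS} proved that one sample under a log-Sobolev inequality needs $\Omega(\kappa)$ exact gradients. Up to logarithms, this corresponds to $m=1$, $k=2$ and constant $\eps$ in Theorem \ref{thm:main}. In the positive direction, Koehler, Lee and Vuong \cite{KLV} showed that roughly $\eps^{-2}$ exact draws allow Langevin dynamics to sample a mixture of a few Poincar\'e components quickly. Theorem \ref{thm:two} shows that with fewer draws the crossing time cannot be avoided when estimating the weights.

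The closest upper bound is due to Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR}. For $k=2$ they obtain one sample with $\widetilde O(m+\kappa_0\sqrt{md})$ evaluations, where $\kappa_0$ is the log-Sobolev condition number in operator norm. For general Hessians their dependence on $d$ is better than ours. Our sampler follows their design. It runs the proximal sampler \cite{LST,CCSW} and implements each step by rejection with a Poisson product, a device familiar from exact simulation of diffusions \cite{BPR}. Taylor control variates that are re-centred along the chain appear in \cite{BDH}, see also \cite{Dubey}. What we add here is a proposal built from a mini-batch Taylor polynomial, which gives the optimal number of calls and of evaluations simultaneously, for every $k$.

Our main contribution is the lower bound. Products of a mixing time and $\eps^{-2}$ were obtained for graph exploration by Chierichetti and Haddadan \cite{CH}. The fact that a random graph looks like a forest to a local algorithm is classical \cite{GR}. Lemma \ref{lem:fisher} is a variant of a theorem of Lee and Valiant \cite{LV} on mixtures of coins, for which we give a short direct proof. Spreading one bit weakly over many summands is also used in lower bounds for non-convex finite-sum optimisation, see \cite{PTJ}, and see \cite{Wu} for higher-order oracles in that setting.

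The rest of the paper is organised as follows. In Section \ref{sec:setting} we define the sampler and the hard targets, state three lemmas and deduce both theorems from them. Section \ref{sec:upper} analyses the sampler, and Section \ref{sec:lower} proves the crucial Lemma \ref{lem:crucial}. The regularity of the hard targets is verified in the Appendices.

\section{General setting for the upper and lower bounds}\label{sec:setting}

\subsection{The sampler}

Put $\|z\|:=\max_i|A_iz|$ and $\rho:=L^{-1/k}$, so that $\kappa=\tau/\rho^2$. A \emph{batch} is a list $S$ of $b$ independent uniform indices. Given an anchor point $\hat x$, we use the unbiased estimator
\[
V_S:=T_{\hat x}V+\frac1b\sum_{i\in S}(v_i-T_{\hat x}v_i)
\]
of $V$. We write $[y]:=\max\{-1,\min\{1,y\}\}$.

\begin{algo}\label{alg}
For $j=0,\dots,N-1$, with $x:=X_j$, do the following.
\begin{enumerate}[1.]
\item If $J$ divides $j$, set $\hat x:=x$, call all $m$ indices at $\hat x$ and store the answers.
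\item Draw $Y\sim\mathcal N(x,hI)$. Draw a batch $S_0$ and compute $P:=T_xV_{S_0}$.
\item Draw $x'$ from the law proportional to
\[
\mathbf 1\{\|x'-x\|\le\rho\}\exp\Big(-P(x')-\frac{|x'-Y|^2}{2h}\Big)\mu(dx').
\]
\item Draw $K\sim\operatorname{Poisson}(2)$ and fresh batches $S_1,\dots,S_K$. Compute
\[
E_l:=(V_{S_l}-P)(x')-(V_{S_l}-P)(x).
\]
With probability $\prod_{l=1}^K\frac12(1-[E_l])$ set $X_{j+1}:=x'$. Otherwise return to step 3.
\end{enumerate}
Return $\cA:=N^{-1}\sum_{j=1}^Nf(X_j)$.
\end{algo}

By Taylor's formula $V-P$ is bounded on $\{\|x'-x\|\le\rho\}$, so the law in step 3 is well defined. Drawing from it needs no calls. With $t:=C_0\Lambda$ for a large constant $C_0$, we choose
\[
h:=\frac{\rho^2}{4(1+\sqrt{2t})^2},\qquad N:=\Big\lceil\frac{16(1+\tau/h)}{\eps^2}\Big\rceil,\qquad B:=\Big(1+\frac R\rho\Big)^{k-1},\qquad b:=\lceil16tB^2\rceil .
\]
Here $R$ is the distance from the anchor that the chain is unlikely to exceed. If $\kappa\ge m^{1/k}$, we take $J:=\lceil m^{1/k}\rceil$ and $R:=\rho\sqrt J$. Otherwise the anchor is never moved, and we take $J:=N$ and $R:=2(1+t)\sqrt\tau$.

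\begin{lemma}\label{lem:upper}
Under Assumptions \ref{as:main}, Algorithm \ref{alg} satisfies
\[
\MSE(\cA)\le\eps,\qquad \cost_s(\cA)\le m+C\Lambda^{2k}\kappa(s+s_*)\eps^{-2}.
\]
\end{lemma}

\subsection{A family of targets with two components}\label{sec:targets}

The second component $\nu$ will be a thickened random expander graph. It mixes quickly, and its weight is proportional to its number of vertices, but walking inside it reveals almost nothing about that number. The only way to estimate the weight is to test randomly chosen locations for membership. We make each test expensive by placing a decoy graph at all other locations, and by arranging that the two graphs can be told apart only by averaging many of the $v_i$.

The parameters are a large integer $n$, a number $p\in[2^{-n},\frac14]$, an integer $1\le q\le\min\{m,2^n\}$ and a number $\alpha\in[1,2]$. We put $M:=2^n$, $D:=32n$ and $W:=\alpha pM$, and assume that $W$ is an integer. The algorithm knows $n$, $p$ and $q$, but not $\alpha$.

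\emph{The graph.} Let $\cU_L$ and $\cU_R$ be two copies of $\{-\frac12,\frac12\}^n$, whose elements we call left and right \emph{names}. On each side choose $W$ names uniformly at random and call them \emph{real}. The \emph{label} $\theta_a$ of a name $a$ is $1$ if $a$ is real and $0$ otherwise. The edges are given by $D$ independent uniformly random bijections $\cU_L\to\cU_R$ that preserve labels. An edge is real if its endpoints are.

\emph{The embedding.} Let $d_0:=2n+1$ and write $x=(x_L,x_R,x_0)\in\R^n\times\R^n\times\R$. We identify measures with their densities. The prior is the log-concave product measure
\begin{equation}\label{eq:prior}
\mu(x)\propto\exp\Big(-n^{k+1}\sum_l(|x_l|-r_l)_+^{k+1}\Big),
\end{equation}
where $r_l=1$ for the coordinates of $x_L$ and $r_l=\frac12$ for the others. Put $\Omega:=[-1,1]^{2n}\times[-\frac12,\frac72]$ and $H:=\lceil\sup_\Omega\log(1/\mu)\rceil+n+k$. Define a probability density $\psi$ by
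\[
\psi\propto\phi^H,\qquad \phi(x):=\prod_l\big(1-(2x_l)^{2d_0H}\big)_+ .
\]
It is of class $C^k$, and it vanishes with its derivatives up to order $k$ outside $(-\frac12,\frac12)^{d_0}$. For an edge $e=(u,w)$, let $\gamma_e:[0,1]\to\R^{d_0}$ be the polygonal path
\[
(u,0,0)\to(u,w,0)\to(u,w,3)\to(0,w,3),
\]
with each segment traversed at constant speed in time $\frac13$. Set
\[
g_e(x):=\frac1{pMD}\int_0^1\psi(x-\gamma_e(r))\,dr,\qquad
\nu:=\frac1\alpha\sum_{e\text{ real}}g_e,\qquad
F_a:=\log\Big(1+\frac1\mu\sum_{e\ni a}g_e\Big).
\]
There are $WD$ real edges, so $\nu$ is a probability density. All these functions are supported in $\Omega$. The third segment of a path does not contribute on $\{x_0<\frac52\}$, and the first does not contribute on $\{x_0>\frac12\}$. We therefore have the following locality property.
\begin{enumerate}[(L)]
\item[(L)] If $x_0<\frac52$ and $u\in\cU_L$, then $F_u$ and its derivatives up to order $k$ vanish at $x$ unless $u=\frac12\operatorname{sign}(x_L)$. If $x_0>\frac12$ and $w\in\cU_R$, the same holds for $F_w$ unless $w=\frac12\operatorname{sign}(x_R)$.
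\end{enumerate}
Here the sign is taken coordinatewise, with $\operatorname{sign}(0):=1$.

\emph{The data.} Take independent standard Gaussian variables $G_{i,a}$, for $i\le q$ and all names $a$, independent of the graph. Define the \emph{coefficients}
\[
\zeta_{i,a}:=\theta_a+\sqrt q\,\Big(G_{i,a}-\frac1q\sum_{j=1}^qG_{j,a}\Big).
\]
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and let
\begin{equation}\label{eq:vi}
\tilde v_i(x):=-\chi(x_0)\sum_{u\in\cU_L}\zeta_{i,u}F_u(x)-(1-\chi(x_0))\sum_{w\in\cU_R}\zeta_{i,w}F_w(x).
\end{equation}
The list $v_1,\dots,v_m$ consists of $\lfloor m/q\rfloor$ copies of each $\tilde v_i$, multiplied by $m/(q\lfloor m/q\rfloor)\le2$, followed by zeros. Then $V=q^{-1}\sum_i\tilde v_i$, and the coefficients at $a$ average to $\theta_a$. By (L), we have $\sum_u\theta_uF_u=\log(1+\alpha\nu/\mu)$ on $\{x_0<\frac52\}$, and the same identity holds for the right names on $\{x_0>\frac12\}$. Consequently
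\begin{equation}\label{eq:mixture}
V=-\log\Big(1+\frac{\alpha\nu}{\mu}\Big),\qquad \pi=\frac{\mu+\alpha\nu}{1+\alpha}.
\end{equation}
Since $\mu\le3\pi$, we may take $X_0\sim\mu$.

\begin{lemma}\label{lem:admissible}
There is a constant $C_1$, depending only on $k$, such that for $n\ge C_1$ the following hold with probability at least $0.99$.
\begin{enumerate}[i)]
\item Assumption \ref{as:main} i) holds with $A_i=d_0^{-1/2}I$ and $L=n^{C_1}\sqrt q$.
\item The Poincar\'e constants of $\mu$ and $\nu$ are at most $C_1n$, and that of $\pi$ is at most $C_1n/p$.
\end{enumerate}
\end{lemma}

The next lemma is the crucial one. In it, laws are averaged over the random target.

\begin{lemma}\label{lem:crucial}
Let $\delta\in(0,1]$ be such that $pM$ and $\delta pM$ are integers. Consider an algorithm whose total charge in \eqref{eq:cost} never exceeds $Q$. Let it receive $N_\nu$ draws from $\nu$ and $N_\pi\le\delta^{-2}$ draws from $\pi$. Suppose that
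\begin{equation}\label{eq:K}
K:=(D+1)(2Q+N_\nu+N_\pi)\le\sqrt{pM/200}.
\end{equation}
Then the total variation distance between the laws of its output for $\alpha=1$ and for $\alpha=1+\delta$ is at most
\[
0.02+\frac12\Big(\frac14+\frac{144\,p\,\delta^2Q}{\max\{q,s\}}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\cA$ achieve $\MSE(\cA)\le\eps$ with worst-case expected cost $\cC$. We may assume $\cC\le e^{2\Lambda}$, since $\kappa(s+s_*)\eps^{-2}\le2e^{2\Lambda}$.

Take $n:=\lceil C_2\Lambda\rceil$ for a large constant $C_2$, and put $\kappa':=\kappa/n^{C_1+2}$. The hypotheses ensure that $d\ge d_0$ and $\kappa'\ge8$. Fix an integer $1\le q\le\min\{m,(\kappa'/8)^k\}$. Choose $p$ and $\delta$ to be integer powers of two with
\[
q^{1/k}/\kappa'\le p<2q^{1/k}/\kappa',\qquad 240\eps\le\delta<480\eps .
\]
Then $e^{-\Lambda}\le p\le\frac14$. If $C_2$ is large enough, then $m\le 2^n$, the numbers $pM$ and $\delta pM$ are integers, and \eqref{eq:K} holds with $Q:=20\,\cC$ and any $N_\nu,N_\pi\le e^{2\Lambda}$.

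On the event of Lemma \ref{lem:admissible}, the condition number of $\pi$ is at most
\[
(n^{C_1}\sqrt q)^{2/k}\,C_1n/p\le n^{C_1+2}q^{1/k}/p\le\kappa,
\]
and those of $\mu$ and $\nu$ are at most $n^{C_1+2}m^{1/k}$. So, after a dilation, the target belongs to the class described in the theorem. If $d>d_0$ we first append independent standard Gaussian coordinates, on which the $v_i$ do not depend.

Let $f:=\mathbf 1\{x_0>\frac32\}$. Under $\nu$ the law of $x_0$ is symmetric about $\frac32$, so $(f,\nu)=\frac12$. Also $(f,\mu)\le\frac14$. By \eqref{eq:mixture}, the value $(f,\pi)$ depends only on $\alpha$. Its values at $\alpha=1$ and $\alpha=1+\delta$ differ by at least
\[
\frac14\cdot\frac{\delta}{2(2+\delta)}\ge\frac\delta{24}\ge10\eps .
\]
Run $\cA$, stopping it before any call that would take the total charge above $Q$. If it finishes, guess the value of $\alpha$ for which $(f,\pi)$ is nearer to its output. By Lemma \ref{lem:admissible} and two applications of Markov's inequality, under either hypothesis this test fails with probability at most $0.01+0.05+0.04$. Hence the total variation distance in Lemma \ref{lem:crucial} is at least $0.8$. This forces $144p\delta^2Q\ge2\max\{q,s\}$, and so
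\[
\cC\ge c\,\frac{\max\{q,s\}}{p\,\eps^2}\ge c\,\kappa'\,\frac{\max\{q,s\}}{q^{1/k}}\,\eps^{-2}.
\]
The choice $q=1$ gives $\cC\ge c\kappa's\eps^{-2}$. The largest admissible $q$ gives
\[
\cC\ge c\,\kappa'\min\{m^{1/k},\kappa'\}^{k-1}\eps^{-2}.
\]
Since $\kappa'\ge\Lambda^{-C}\kappa$, these two bounds prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part i) follows from Lemma \ref{lem:upper}. In view of Theorem \ref{thm:two}, for part ii) it suffices to show that $\cC_s\ge m/2$.

We may take $\tau=1$ and $\mu=\mathcal N(0,I)$. Compare the problem in which all $v_i$ vanish with the problem in which $v_I(x)=-mx_1$ for one uniformly random index $I$ and the other $v_i$ vanish. The two targets are $\mathcal N(0,I)$ and $\mathcal N(e_1,I)$. The minimum of their densities has mass greater than $0.6$, so after normalisation it is a valid starting law for both. Their probabilities of $\{x_1>\frac12\}$ differ by more than $0.38$. Hence an estimator with $\MSE(\cA)\le\eps$ tells them apart with error probabilities below $0.01$. The two runs coincide until the index $I$ is called. In the first problem this happens with probability at most $\cost_s(\cA)/m$. Thus $\cost_s(\cA)\ge0.98\,m$.
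\end{proof}

\section{Analysis of the sampler}\label{sec:upper}

We compare Algorithm \ref{alg} with the proximal sampler, which is the Markov chain
\[
\bar Y_j\sim\mathcal N(\bar X_j,hI),\qquad \bar X_{j+1}\sim\pi_{\bar Y_j},\qquad\text{where }\ \pi_y(dx)\propto e^{-|x-y|^2/(2h)}\pi(dx).
\]
If $\bar X_0\sim\pi$, then $(\bar X_0,\bar Y_0,\bar X_1,\dots,\bar Y_{N-1},\bar X_N)$ has the same law as its time reversal.

\subsection{The ideal chain}

The spectral gap behind the first bound below is known \cite{CCSW}. The second bound is a discrete form of the forward and backward decomposition of Lyons and Zheng \cite{LZ}.

\begin{lemma}\label{lem:ideal}
If $\bar X_0\sim\pi$, then for all $j\ge1$,
\begin{gather}
\V\Big[\frac1N\sum_{l=1}^Nf(\bar X_l)\Big]\le\frac{2(1+\tau/h)}N,\label{eq:var}\\
\PP\big(\|\bar X_j-\bar X_0\|>\rho\sqrt j\big)\le2me^{-t},\label{eq:disp1}\\
\PP\big(\|\bar X_j-\bar X_0\|>2(1+t)\sqrt\tau\big)\le6me^{-t}.\label{eq:disp2}
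\end{gather}
\end{lemma}

\begin{proof}
Let $\mathsf P$ be the transition operator. Let $\varphi$ be bounded with $(\varphi,\pi)=0$, and put $\bar\varphi(y):=(\varphi,\pi_y)$. With $Z\sim\mathcal N(0,I)$ we have
\[
\mathsf P\varphi(x)=\E\bar\varphi(x+\sqrt hZ),\qquad \nabla\mathsf P\varphi(x)=h^{-1/2}\,\E[Z\bar\varphi(x+\sqrt hZ)].
\]
By the Cauchy--Schwarz inequality in the direction of the gradient, $h|\nabla\mathsf P\varphi(x)|^2\le\V[\bar\varphi(x+\sqrt hZ)]$. We integrate against $\pi$ and use the Poincar\'e inequality. As $\E\bar\varphi(\bar Y_0)^2=\langle\varphi,\mathsf P\varphi\rangle_{L^2(\pi)}$, this gives
\[
\frac h\tau\|\mathsf P\varphi\|_{L^2(\pi)}^2\le\langle\varphi,\mathsf P\varphi\rangle_{L^2(\pi)}-\|\mathsf P\varphi\|_{L^2(\pi)}^2 .
\]
Hence $\mathsf P$ has norm at most $(1+h/\tau)^{-1}$ on centred functions. Summing the autocovariances yields \eqref{eq:var}.

Next, write
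\[
\bar X_j-\bar X_0=\sum_{l<j}(\bar Y_l-\bar X_l)-\sum_{l<j}(\bar Y_l-\bar X_{l+1}).
\]
The first sum has law $\mathcal N(0,jhI)$, and by time reversal so does the second. The map $z\mapsto|A_iz|$ is $1$-Lipschitz and $\E|A_iZ|\le1$. Gaussian concentration therefore gives $\PP(|A_iZ|>1+\sqrt{2t})\le e^{-t}$. Now \eqref{eq:disp1} follows from a union bound and the choice of $h$.

Finally, under a Poincar\'e inequality with constant $\tau$, a $1$-Lipschitz function exceeds its mean by $t\sqrt\tau$ with probability at most $3e^{-t}$, see \cite[Section 4.4]{BGL}. Apply this to $|A_i(x-\bar x)|$, where $\bar x$ is the mean of $\pi$. This function has mean at most $\sqrt\tau\|A_i\|_F\le\sqrt\tau$. A union bound over $i$ and over the two time points gives \eqref{eq:disp2}.
\end{proof}

\subsection{One step with subsampling}

\begin{lemma}\label{lem:step}
Fix $x$, $\hat x$ and $Y$ in Algorithm \ref{alg}. The expected number of calls in steps 2--4 is at most $31$. If $\|x-\hat x\|\le R$, then the total variation distance between the law of $X_{j+1}$ and $\pi_Y$ is at most
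\[
\pi_Y\{x':\|x'-x\|>\rho\}+2e^{-t}.
\]
\end{lemma}

\begin{proof}
For fixed $x'$, put $E(x'):=\E[E_1\mid S_0]$ and $\tilde E(x'):=\E\big[[E_1]\mid S_0\big]$. Then
\[
E(x')=(V-P)(x')-(V-P)(x).
\]
By the formula for the Poisson generating function, $x'$ is accepted with probability $e^{-1-\tilde E(x')}\ge e^{-2}$. Each trial uses two batches on average, and each batch needs two calls. Wald's identity thus bounds the expected number of calls by $1+4e^2\le31$.

Let $\pi'$ be $\pi_Y$ conditioned on $\{\|x'-x\|\le\rho\}$. It does not depend on $S_0$. Given $S_0$, the accepted point has law proportional to $e^{E-\tilde E}\pi'$. This law is at total variation distance at most $\int|e^{E-\tilde E}-1|\,d\pi'$ from $\pi'$. Moreover $|E-\tilde E|\le\E[(|E_1|-1)_+\mid S_0]$. By Jensen's inequality and Fubini's theorem, it is enough to show that
\begin{equation}\label{eq:clip}
\E\big[e^{(|E_1|-1)_+}-1\big]\le2e^{-t}
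\end{equation}
for every fixed $x'$ with $\|x'-x\|\le\rho$. Here the expectation is over both $S_0$ and $S_1$.

Put $w_i:=v_i-T_{\hat x}v_i$ and $y_i:=w_i(x')-w_i(x)$. Taylor's formula gives
\[
|Dw_i(y)[z]|\le L\|y-\hat x\|^{k-1}\|z\|,
\]
and so $|y_i|\le L(R+\rho)^{k-1}\rho=B$. We have
\[
E_1=\Delta+\frac1b\sum_{i\in S_0}(v_i-T_xv_i)(x'),\qquad \Delta:=\frac1b\sum_{i\in S_1}y_i-\frac1b\sum_{i\in S_0}y_i .
\]
The second term of $E_1$ is at most $L\rho^k/k!\le\frac12$ in absolute value. By Hoeffding's lemma, $\E e^{\pm r\Delta}\le e^{r^2B^2/b}$ for all $r$. Also $e^{y_+}-1\le e^{ry}$ for all real $y$ and all $r\ge1$. So the left-hand side of \eqref{eq:clip} is at most $2\exp(r^2B^2/b-r/2)$. With $r=b/(4B^2)\ge1$ this equals $2e^{-b/(16B^2)}\le2e^{-t}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:upper}}

Start $\bar X$ from $X_0$. The law of its path is then at most four times the stationary path law. As long as the two chains agree, give them the same $Y$ and couple their next states maximally. By Lemma \ref{lem:step}, the probability that they first disagree at time $j+1$ is at most
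\[
\PP\big(\|\bar X_j-\bar X_{J\lfloor j/J\rfloor}\|>R\big)+\PP\big(\|\bar X_{j+1}-\bar X_j\|>\rho\big)+2e^{-t}.
\]
By \eqref{eq:disp1} and \eqref{eq:disp2}, this is at most $34me^{-t}$. Since $|f|\le1$, it follows from \eqref{eq:var} that
\[
\MSE(\cA)^2\le\frac{8(1+\tau/h)}N+136\,Nme^{-t}.
\]
The first term is at most $\eps^2/2$. As $N\le Ct\kappa\eps^{-2}$, so is the second once $C_0$ is large enough.

The expected cost is at most $m\lceil N/J\rceil+31N(s+b)$. If $\kappa\ge m^{1/k}$, then $m\lceil N/J\rceil\le m+Ns_*$ and $b\le Cts_*$. Otherwise $\lceil N/J\rceil=1$ and $b\le Ct^{2k-1}s_*$. In both cases the cost is at most $m+C\Lambda^{2k}\kappa(s+s_*)\eps^{-2}$. \qed

\section{Analysis of arbitrary estimators}\label{sec:lower}

We prove Lemma \ref{lem:crucial} in two steps. First we replace the graph by a forest of trees with independent labels. Then we bound the information that such a forest gives about the proportion $\lambda:=W/M=\alpha p$ of real names. Note that $\lambda\le\frac12$.

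\subsection{Reduction to a forest}

A \emph{probe} $(a,i)$ returns the coefficient $\zeta_{i,a}$ and the neighbour of the name $a$ in each of the $D$ bijections. The function $F_a$ is determined by $a$ and its neighbours, and its definition does not involve $\alpha$. By (L) and \eqref{eq:vi}, a call $(x,S)$ can therefore be answered with at most $2|S|$ probes, all at the two names $\frac12\operatorname{sign}(x_L)$ and $\frac12\operatorname{sign}(x_R)$. Hence
\begin{equation}\label{eq:probes}
\text{at most $2Q$ probes are made, at no more than $2Q/s$ distinct names.}
\end{equation}
A draw from $\nu$ can be generated from a uniformly random real left name together with its neighbours. A draw from $\pi$ is a draw from $\nu$ or from $\mu$, according to a coin with success probability $\alpha/(1+\alpha)$. We hand these names, their neighbours and the $N_\pi$ coins to the algorithm at the start.

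Call a name \emph{seen} once it has been supplied, probed or returned as a neighbour. At most $K$ names are ever seen. The \emph{forest experiment} with parameter $\lambda$ generates the graph as follows.
\begin{enumerate}[a)]
\item An unseen name that is probed becomes the root of a new tree, with an independent $\operatorname{Bernoulli}(\lambda)$ label.
\item A supplied name is uniform among the unseen left names. It becomes the root of a new tree with label $1$.
\item A neighbour that is needed and not yet known is uniform among the unseen names on the opposite side. It joins the same tree and inherits its label.
\end{enumerate}
The coins, and the coefficients given the labels, have the same laws as before. This experiment is defined for every $\lambda\in[p,2p]$.

\begin{lemma}\label{lem:forest}
The original experiment and the forest experiment with $\lambda=W/M$ can be coupled so that their transcripts differ with probability at most $2K^2/W\le0.01$.
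\end{lemma}

\begin{proof}
In the original experiment, expose labels and edges one at a time as they are needed. Condition on the labels of the seen names and on the edges exposed so far. The conditional law of the graph is invariant under permutations of the unseen names on each side. Given these labels, the coefficients observed so far are independent of the graph. Note that $K\le W/2$ by \eqref{eq:K}.

An unseen name is real with probability $(W-K_1)/(M-K_2)$ for some $0\le K_1\le K_2\le K$. This differs from $\lambda$ by at most $K/(M-K)\le2K/W$.

An unknown neighbour in a given bijection is uniform among the names on the opposite side that have the same label and are not yet matched in that bijection. Since $M-W\ge W$, there are at least $W-K$ such names. So the neighbour has already been seen with probability at most $K/(W-K)\le2K/W$. Conditionally on being unseen, it is uniform among the unseen names on its side, by invariance. The same reasoning applies to a supplied name.

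Thus each exposure can be coupled with rule a), b) or c), with failure probability at most $2K/W$. Each successful exposure adds one seen name, so there are at most $K$ exposures.
\end{proof}

\subsection{Information in the forest}

We help the algorithm once more. Just before a tree receives its probe number $\lfloor q/2\rfloor+1$, we reveal its label. All later answers from that tree, and all answers from trees created by rule b), can be simulated by the algorithm itself. We therefore omit them from the transcript.

Now condition on the coins, on the algorithm's own randomness and on the randomness used to choose names. Apart from the coins, none of these has a law that depends on $\lambda$. What remains is a deterministic strategy that observes a bounded number of coefficients and labels. Let $\mathsf Q_\lambda$ be the density of these observations, and let $\mathcal I(\lambda):=\E_\lambda(\partial_\lambda\log\mathsf Q_\lambda)^2$ be their Fisher information.

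\begin{lemma}\label{lem:fisher}
For $0<\lambda\le\frac12$ we have $\displaystyle\mathcal I(\lambda)\le\frac{144\,Q}{\lambda\max\{q,s\}}$.
\end{lemma}

\begin{proof}
Number the trees created by rule a) in order of creation. Let $\theta_j$ be the label of tree $j$, and let $N_j$ be the number of probes it receives. The labels may be drawn in advance. Write $\mathsf Q^j_0$ and $\mathsf Q^j_1$ for the densities of the whole transcript given $\theta_j=0$ and given $\theta_j=1$.

\emph{Step 1: the information is additive over trees.} Let $\ell_j(\theta)$ be the product of the successive conditional densities of the observations from tree $j$, if its label is $\theta$. Then
\[
\mathsf Q_\lambda=\prod_j\big((1-\lambda)\ell_j(0)+\lambda\ell_j(1)\big).
\]
Hence $\partial_\lambda\log\mathsf Q_\lambda=\sum_jU_j$, where
\[
U_j:=\frac{\ell_j(1)-\ell_j(0)}{(1-\lambda)\ell_j(0)+\lambda\ell_j(1)}
=\frac{\mathsf Q_1^j-\mathsf Q_0^j}{\mathsf Q_\lambda}
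=\frac{\PP_\lambda(\theta_j=1\mid\text{transcript})-\lambda}{\lambda(1-\lambda)} .
\]
By the last expression, $U_j$ computed along the run is a bounded martingale that starts at zero. By the first, it moves only at observations from tree $j$. No two of these martingales move at the same step, so they are orthogonal. Since $\mathsf Q_\lambda\ge\lambda(\mathsf Q_0^j+\mathsf Q_1^j)$, we obtain
\begin{equation}\label{eq:additive}
\mathcal I(\lambda)=\sum_j\int\frac{(\mathsf Q_1^j-\mathsf Q_0^j)^2}{\mathsf Q_\lambda}\le\frac2\lambda\sum_j\mathcal H_j^2,
\qquad \mathcal H_j^2:=\int\Big(\sqrt{\mathsf Q_1^j}-\sqrt{\mathsf Q_0^j}\Big)^2 .
\end{equation}

\emph{Step 2: one probe.} The vector $(\zeta_{i,a})_{i\le q}$ has the law of $q$ independent $\mathcal N(0,q)$ variables conditioned to sum to $q\theta_a$. Consider a probe for a new coefficient at $a$, made before the label is revealed. Suppose that $l$ coefficients at $a$ are already known and that their sum is $\Sigma$. Then $l\le q/2-1$, and the answer is Gaussian with
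\[
\text{mean }\ \frac{q\theta_a-\Sigma}{q-l}\qquad\text{and variance }\ q\Big(1-\frac1{q-l}\Big)\ge\frac q2 .
\]
The means for the two labels differ by at most $2$. So the relative entropy between the two laws of the answer is at most $4/q$. A repeated probe contributes nothing.

\emph{Step 3: one tree.} Fix $j$ and stop the transcript just before the label of tree $j$ is revealed. Let $\tilde{\mathcal H}^2$ be defined like $\mathcal H_j^2$, for the stopped transcript. It is bounded by the relative entropy. Observations from other trees have the same conditional laws under $\mathsf Q_0^j$ and $\mathsf Q_1^j$. So the chain rule and Step 2 give
\[
\tilde{\mathcal H}^2\le4\,m_j,\qquad m_j:=\E_\lambda\big[\min\{N_j/q,1\}\mid\theta_j=0\big].
\]
The event $\Gamma:=\{N_j>q/2\}$ is determined by the stopped transcript, and outside $\Gamma$ the stopped and the full transcript coincide. Therefore
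\[
\mathcal H_j^2\le\tilde{\mathcal H}^2+\mathsf Q_0^j(\Gamma)+\mathsf Q_1^j(\Gamma),\qquad
\mathsf Q_1^j(\Gamma)\le2\mathsf Q_0^j(\Gamma)+2\tilde{\mathcal H}^2 ,
\]
where the second bound comes from the triangle inequality in $L^2$. Since $\mathsf Q_0^j(\Gamma)\le2m_j$, we conclude that $\mathcal H_j^2\le18\,m_j$.

Finally, $\PP_\lambda(\theta_j=0)\ge\frac12$, so $m_j\le2\,\E_\lambda\min\{N_j/q,1\}$. By \eqref{eq:probes},
\[
\sum_j\min\{N_j/q,1\}\le\frac{2Q}{\max\{q,s\}} .
\]
Substituting these bounds into \eqref{eq:additive} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:crucial}}

With $\alpha=\lambda/p$, each of the $N_\pi$ coins has Fisher information
\[
\frac1{p^2\alpha(1+\alpha)^2}\le\frac1{4p^2}
\]
about $\lambda$. By the chain rule for Fisher information and Lemma \ref{lem:fisher}, for every $\lambda\in[p,(1+\delta)p]$ the whole forest experiment has information at most
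\[
\bar{\mathcal I}:=\frac1{4p^2\delta^2}+\frac{144\,Q}{p\max\{q,s\}} .
\]
By the Cauchy--Schwarz inequality, the $\lambda$-derivative of its density has $L^1$ norm at most $\bar{\mathcal I}^{1/2}$. So its laws at $\lambda=p$ and at $\lambda=(1+\delta)p$ are within total variation distance $\frac12p\delta\,\bar{\mathcal I}^{1/2}$. Applying Lemma \ref{lem:forest} under each of the two hypotheses adds at most $0.02$. \qed

\section{Appendix: Bounds on derivatives}

\begin{proof}[Proof of Lemma \ref{lem:admissible} i)]
On $\Omega$, the function $\log\mu$ and its partial derivatives up to order $k$ are bounded by $n^C$. Hence $H\le n^C$, and $|\partial^\beta\mu|\le n^C\mu$ on $\Omega$ for all multi-indices with $|\beta|\le k$. By Bernoulli's inequality, each one-dimensional factor of $\phi^H$ has integral at least
\[
1-\frac H{2d_0H+1}\ge1-\frac1{2d_0}.
\]
It follows that
\begin{equation}\label{eq:psi}
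\phi^H\le\psi\le2\phi^H\le2 .
\end{equation}
Differentiating factor by factor gives $|\partial^\beta\phi^H|\le n^C\phi^{H-k}$. Treating the cases $\phi\ge e^{-1}$ and $\phi<e^{-1}$ separately, we see that $\phi^{H-k}\le e^k(\phi^H+e^{-H})$. Therefore
\[
|\partial^\beta\psi|\le n^C(\psi+e^{-H}).
\]

Let $g$ be the sum of $g_e$ over any set of edges. It is a mixture of translates of $\psi$ with total mass at most $1/p\le2^n$. By the choice of $H$, on $\Omega$ we have
\[
|\partial^\beta g|\le n^C(g+2^ne^{-H})\le n^C(g+\mu).
\]
Each derivative of $\log(\mu+g)$ of order $1,\dots,k$ is a fixed polynomial in the ratios $\partial^\beta(\mu+g)/(\mu+g)$. Also $0\le\log(1+g/\mu)\le n^C$, by \eqref{eq:psi}. Thus $\log(1+g/\mu)$, which vanishes outside $\Omega$, is bounded by $n^C$ together with its partial derivatives up to order $k$. This applies to every $F_a$ and to $V$.

There are at most $2\cdot4^n$ variables $G_{i,a}$. With probability at least $1-4^{n+1}e^{-2n}$ they are all bounded by $2\sqrt n$, and then $|\zeta_{i,a}|\le5\sqrt{qn}$. By (L), at most two terms of \eqref{eq:vi} contribute at any point. So all partial derivatives of $v_i$ of order $k$ are bounded by $n^C\sqrt q$. Since $|z|_1\le d_0\,|d_0^{-1/2}z|$, Assumption \ref{as:main} i) holds with $L=d_0^kn^C\sqrt q$. For large $n$ the failure probability is below $0.005$.
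\end{proof}

\section{Appendix: Poincar\'e inequalities}\label{sec:poincare}

We use two published results. First, a log-concave law on $\R$ has Poincar\'e constant at most $12$ times its variance \cite{Bobkov}. By tensorisation, $\mu$ and $\psi$ therefore have Poincar\'e constants at most $C$. Second, let $\Xi_1,\dots,\Xi_D$ be independent centred $W\times W$ matrices of operator norm at most one. Then
\[
\PP\Big(\Big\|\sum_l\Xi_l\Big\|_{\mathrm{op}}\ge r\Big)\le2We^{-r^2/(8D)} .
\]
This is the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp}, applied to self-adjoint dilations.

\begin{proof}[Proof of Lemma \ref{lem:admissible} ii)]
Restricted to the real names, the $D$ bijections are independent uniform permutation matrices. We apply the second result to these matrices minus their mean, with $r=D/2$. Outside an event of probability at most $(2/e)^n$, their average has norm at most $\frac12$ on vectors with mean zero. For large $n$ this probability is below $0.005$, and from now on we exclude that event.

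Let $y$ be a function on the real names. Let $\V_L$ and $\V_R$ be its variances over the left and the right real names, and let $\operatorname{avg}_e$ denote the average over real edges $e=(u,w)$. Then
\begin{equation}\label{eq:expander}
\operatorname{avg}_e\,(y(u)-y(w))^2\ge\V_L+\V_R-\sqrt{\V_L\V_R}\ge\tfrac12\V_L .
\end{equation}

Let $\sigma$ be the law of $\gamma_e(r)$ for a uniform real edge $e$ and a uniform $r\in[0,1]$, so that $\nu=\psi*\sigma$. Fix a bounded Lipschitz $\varphi$, and put $\tilde\varphi:=\varphi*\psi$ and $\mathcal E:=(|\nabla\varphi|^2,\nu)$. By Jensen's inequality, $(|\nabla\tilde\varphi|^2,\sigma)\le\mathcal E$. The paths have speed at most $9\sqrt n$, and hence
\begin{equation}\label{eq:osc}
\operatorname{avg}_e\,\sup_{r\in[0,1]}\big|\tilde\varphi(\gamma_e(r))-\tilde\varphi(\gamma_e(0))\big|^2\le81\,n\,\mathcal E .
\end{equation}
Let $\varphi_*$ be the mean of $\tilde\varphi(u,0,0)$ over the real left names. Apply \eqref{eq:expander} with $y(u)=\tilde\varphi(u,0,0)$ and $y(w)=\tilde\varphi(0,w,3)$. By \eqref{eq:osc} this gives $\V_L\le Cn\mathcal E$. A second use of \eqref{eq:osc} then gives $((\tilde\varphi-\varphi_*)^2,\sigma)\le Cn\mathcal E$. By the Poincar\'e inequality for translates of $\psi$,
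\begin{equation}\label{eq:nu}
((\varphi-\varphi_*)^2,\nu)=\int\V_{\psi(\cdot-z)}[\varphi]\,\sigma(dz)+((\tilde\varphi-\varphi_*)^2,\sigma)\le Cn\,(|\nabla\varphi|^2,\nu).
\end{equation}
This proves the claim for $\nu$.

For $\pi$, note that $\varphi_*=(\varphi,\eta)$, where $\eta$ is the average of the $W$ densities $\psi(\cdot-(u,0,0))$ over real $u$. These densities are positive on disjoint subsets of the box $[-1,1]^n\times[-\frac12,\frac12]^{n+1}$. So $\eta\le2/W$ by \eqref{eq:psi}. On this box,
\[
\mu\ge2^{-n}(1+1/n)^{-n}(1+2/n)^{-n-1}\ge e^{-5}/M .
\]
Thus $\eta\le C\mu/p$, and consequently
\[
(\varphi_*-(\varphi,\mu))^2\le\big((\varphi-(\varphi,\mu))^2,\eta\big)\le\frac Cp\,\V_\mu[\varphi].
\]
The Poincar\'e inequality for $\mu$ now yields
\begin{equation}\label{eq:mu}
((\varphi-\varphi_*)^2,\mu)\le\frac Cp\,(|\nabla\varphi|^2,\mu).
\end{equation}
Combining \eqref{eq:nu} and \eqref{eq:mu} with the weights in \eqref{eq:mixture}, we obtain
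\[
\V_\pi[\varphi]\le((\varphi-\varphi_*)^2,\pi)\le\frac{Cn}p\,(|\nabla\varphi|^2,\pi). \qedhere
\]
\end{proof}

It remains to justify the log-Sobolev inequality mentioned in Section \ref{sec:main}. The prior is a product of one-dimensional log-concave laws with uniformly sub-Gaussian tails, so its log-Sobolev constant is at most $C$ \cite{Bobkov}. We saw in the previous section that $V$ and $\nabla V$ are bounded by $n^C$. Applying the inequality for $\mu$ to $\varphi\sqrt{\pi/\mu}$ therefore gives
\[
\operatorname{Ent}_\pi(\varphi^2)\le C\,(|\nabla\varphi|^2,\pi)+n^C(\varphi^2,\pi).
\]
We apply this to $\varphi-(\varphi,\pi)$ and use Rothaus' lemma \cite[Section 5.1]{BGL}, which states that
\[
\operatorname{Ent}_\pi(\varphi^2)\le\operatorname{Ent}_\pi\big((\varphi-(\varphi,\pi))^2\big)+2\V_\pi[\varphi].
\]
Together with the Poincar\'e inequality, this shows that the log-Sobolev constant of $\pi$ is at most $n^C/p$.

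\end{document}
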